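# How Tight Can a Robustness Certificate Be? A Sharp Computability Threshold for Uncertain Parametric MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely an algorithm can approach the best robust policy of an uncertain parametric Markov decision process (upMDP). Existing methods certify that a learned policy meets a performance guarantee outside a small fraction of environments, the risk. They do not say whether a much better guarantee was available. Let $J^*(\varepsilon)$ be the best reachability guarantee of any history-dependent policy at risk $\varepsilon$. For polynomial upMDPs with a known parameter density, and any $\varepsilon'\ge\varepsilon$, we compute a policy that guarantees $(1-\varepsilon/\varepsilon')J^*(\varepsilon)$ at risk $\varepsilon'$, up to any additive precision. Our main result is that no algorithm achieves a larger factor. This holds for a fixed transition graph and uniformly distributed parameters, even with full knowledge of the model and unlimited samples. In particular, at any fixed risk level it is undecidable whether the best guarantee is at least $0.99$ or at most $0.01$. By contrast, the optimal mean and conditional value-at-risk are computable. The lower bound encodes Diophantine equations in a two-prover game played on the circle.

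## 1 Introduction

An autonomous system rarely knows the exact conditions in which it will operate. Uncertain parametric MDPs (upMDPs) [4] model this by drawing a hidden parameter valuation $\theta$ from a distribution $\mathbb P$, after which the system runs in the MDP induced by $\theta$. The performance $J(\pi,\theta)$ of a policy $\pi$ is then a random variable. A robustness certificate bounds the probability that it falls below a stated guarantee.

Take a delivery drone that meets different wind conditions every day. Its operator would like to promise that, on 95% of days, a delivery succeeds with probability at least $\tilde J$. The drone cannot read off the wind parameters, but it can hover in a sheltered place and watch its own drift before choosing a route. The best promise therefore depends on policies with memory.

Rickard, Abate and Margellos [20] posed the problem of maximising the guarantee at a given risk, and treated memoryless policies and their mixtures. Schnitzer, Abate and Parker [22] showed how to certify a given policy when both $\mathbb P$ and the sampled environments are unknown. They ask for tight guarantees and point out that optimal robust policies may need memory. Their certificates are sound, but do not compare the learned policy with the best one. We ask how tight a guarantee an algorithm can deliver in this stronger sense.

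The answer is a sharp threshold. An algorithm that may incur risk $\varepsilon'$, and competes with the best policy of risk $\varepsilon\le\varepsilon'$, can secure the fraction $1-\varepsilon/\varepsilon'$ of the optimal guarantee and no more. For example, by accepting a risk of 5% one can certify 80% of the best guarantee available at a risk of 1%. No algorithm always certifies 81%. Without extra risk, no positive fraction is possible. The optimal fraction is attained by maximising conditional value-at-risk (CVaR), so in the worst case this convex relaxation cannot be improved by any amount of computation.

The paper makes three contributions: (1) an algorithm that approximates the optimal mean, shortfall and CVaR of a upMDP over all history-dependent policies; (2) a family of classical two-prover games with real-valued questions whose values cannot be approximated; (3) a matching undecidability theorem for robust synthesis, which also covers learning algorithms and rules out computable bounds on memory.

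### 1.1 Related Work

A upMDP with finitely many valuations is a multi-environment MDP [18]. Chatterjee et al. [11] approximate its worst-case value, and Bordais and Raskin [9] its expected value under a prior. In the finite case $J^*(\varepsilon)$ can therefore be approximated too, by maximising the worst-case value over all sets of environments of mass at least $1-\varepsilon$. We show that for continuous parameters the expected value remains computable, while $J^*(\varepsilon)$ does not. Arming et al. [2] approach continuous parameters by discretisation. Our algorithm has to condition on exact real observations, an operation that is not computable in general [1].

Optimising a quantile under parameter uncertainty is the percentile criterion, which is NP-hard [12]. For discounted non-rectangular robust MDPs, Suilen and Pérez [24] show that exact thresholds are undecidable but values can be approximated. For partially observable MDPs even approximation is undecidable [15], but that proof uses an evolving hidden state and applies already to expectations, which are computable here. Nemirovski and Shapiro [17] identify CVaR [21] as the best of a class of convex approximations to chance constraints. Our lower bound compares it with all algorithms.

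The reduction uses several known ideas: linearity testing [7] and its Fourier analysis [6], parallel repetition [19], and the encoding of quadratic equations by cup products, used by Čadek et al. [10] for extension problems in topology. Lemma 5 is an explicit instance of the principle of Austin and Moore [3] that small measurable cocycles are trivial. We prove it directly, by a coning argument in the style of [13]. Inapproximable game values are known for entangled provers [14]. Our provers are classical, and their questions range over a continuum.

## 2 Preliminaries

**Definition 1 (upMDP).** A *upMDP* consists of a finite state set $S$, finitely many actions in each state, an initial state $s_I$, an absorbing target state $\top$, transition probabilities $P_\theta(s,a,s')$ for $\theta\in\Theta=[0,1]^d$, and a distribution $\mathbb P$ on $\Theta$. The transition probabilities are polynomials in $\theta$ with rational coefficients. The distribution has a density $f$, given by an algorithm that approximates it in $L^1$ by rational step functions to any requested precision.

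This includes the uniform and Beta distributions used in [22]. A *policy* maps finite histories of states and actions to distributions over actions, and does not see $\theta$. Its *performance* $J(\pi,\theta)$ is the probability of reaching $\top$ under $P_\theta$.

**Definition 2 (Risk and Shortfall).** The *violation risk* and the *shortfall* of $\pi$ at level $t$ are
$$r(\pi,t)=\mathbb P\{\theta: J(\pi,\theta)<t\},\qquad \mathrm{sh}(\pi,t)=\mathbb E_{\mathbb P}\,(t-J(\pi,\theta))^+ .$$
The *optimal guarantee* at risk $\varepsilon$ is $J^*(\varepsilon)=\sup\{t: r(\pi,t)\le\varepsilon\text{ for some }\pi\}$.

The mean performance is $1-\mathrm{sh}(\pi,1)$, and $\mathrm{CVaR}_\alpha(\pi)=\max_{t\in[0,1]}\,(t-\mathrm{sh}(\pi,t)/\alpha)$ [21].

**Definition 3 (Two-Prover Game).** A referee draws a pair of questions and sends one to each prover. Each returns an answer from a finite set, as a Borel function of its own question. A predicate of the questions and answers decides whether they win. The *value* $\mathrm{val}(G)$ is the supremum of the winning probability. In $G^R$, the provers receive the questions of $R$ independent rounds at once and must win them all.

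Shared or private randomness does not increase the value, since it can be fixed to a best outcome.

A real number, or an element of $L^2(\Theta)$, is *computable* if an algorithm approximates it to any requested precision by rationals, or by rational step functions. All semialgebraic sets and maps are defined over $\mathbb Q$. We use quantifier elimination and cell decomposition [8]. Bounded semialgebraic sets have computable volume, because their inner and outer grid approximations are decidable and converge. Likewise, bounded semialgebraic functions are computable in $L^2$.

## 3 The Limits of Certifiably Robust Synthesis

We formalise tightness by a factor $c\in[0,1]$.

> **Problem 1.** Fix rationals $0<\varepsilon\le\varepsilon'<1$. Given a upMDP and a rational $\delta>0$, find a policy $\pi$ and a rational guarantee $\tilde J$ such that
> $$r(\pi,\tilde J)\le\varepsilon'\qquad\text{and}\qquad \tilde J\ge c\,J^*(\varepsilon)-\delta .$$

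Section 3.1 solves this for $c=1-\varepsilon/\varepsilon'$. Sections 3.2 and 3.3 show that no larger factor is possible, and Section 3.4 gives extensions. Complete proofs of the three theorems are in Appendix A.

### 3.1 Computing Policies of Minimal Shortfall

**Theorem 1.** *Given a upMDP and rationals $t\in[0,1]$ and $\delta>0$, one can compute a finite-memory policy $\pi$ and a rational $s>0$ with*
$$\mathrm{sh}(\pi,t)\le s\le\inf_{\pi'}\mathrm{sh}(\pi',t)+\delta .$$
*Hence the optimal mean and CVaR are computable, and Problem 1 is solvable for $c=1-\varepsilon/\varepsilon'$.*

*Proof sketch.* Inside an end component, a policy can learn the local transition probabilities arbitrarily well. With high probability it takes only boundedly many actions outside end components. The optimal expectation is therefore approximated by a finite recursion that involves conditional expectations given polynomial maps. We show that these are computable by enumerating dense subsets of both their range and their kernel. A minimax argument passes from expectations to shortfall, and Markov's inequality from shortfall to risk. ∎

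### 3.2 Games that Encode Diophantine Equations

By the solution of Hilbert's tenth problem [16], there are an undecidable set $U\subseteq\mathbb N$ and a finite set $\mathcal Q$ of integer quadratic forms $Q(n_0,\dots,n_V)=\sum_{u,v}Q_{uv}n_un_v$ such that
$$N\in U\iff \mathcal Q\text{ has a common integer zero with }n_0=1,\ n_1=N .$$
To obtain this form, introduce a variable for each intermediate product and homogenise with $n_0$. Put $L=\max_Q\sum_{u,v}|Q_{uv}|$.

Let $\mathbb T=\mathbb R/\mathbb Z$. For $y\in\mathbb T$, let $\{y\}\in[0,1)$ be its representative and $\|y\|$ its distance from $0$. Fix a sufficiently large integer $M$, depending only on $L$. Let $\lfloor y\rfloor_M$ be $\{y\}$ rounded down to the grid $\Lambda=\{0,\frac1M,\dots,\frac{M-1}M\}$.

**The game $G_N$.** The referee draws $x_0,\dots,x_3\in\mathbb T$ and one of the ten sets $\tau\subseteq\{0,1,2,3\}$ of size two or three, uniformly and independently. The first prover receives all differences $x_l-x_i$. The second receives $\tau$ and the differences with $i,l\in\tau$.

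An answer $a$ of the first prover labels all ten sets:

- each pair $i<l$ gets numbers $F_v^{il}\in\Lambda$, for $0\le v\le V$;
- the triple omitting $j$ gets numbers $D_Q^j\in\Lambda$, for $Q\in\mathcal Q$.

Let $C_v$ be an integer nearest to $F_v^{12}+F_v^{23}-F_v^{13}$. The answer is *valid* if:

- **(V1)** $F_0^{il}=\lfloor x_l-x_i\rfloor_M$ and $F_1^{il}=\lfloor N(x_l-x_i)\rfloor_M$ for all $i<l$;
- **(V2)** $\|F_v^{ij}+F_v^{jl}-F_v^{il}\|\le 2/M$ for all $v$ and $i<j<l$;
- **(V3)** $\big\|\sum_{u,v}Q_{uv}F_u^{01}C_v-\sum_jD_Q^j\big\|\le (L+4)/M$ for all $Q\in\mathcal Q$.

The second prover returns a label for $\tau$. The provers win if $a$ is valid and this label equals the label $a|_\tau$ that $a$ gives to $\tau$.

**Theorem 2.** *There is a constant $\kappa<1$ with the following property. If $N\in U$, the provers have strategies that win $G_N$ on all questions. If $N\notin U$, then $\mathrm{val}(G_N^R)\le\kappa^R$ for all $R$.*

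*Proof sketch.* Condition (V2) forces $F_v^{il}$ to be close to $n_v(x_l-x_i)$ plus a constant, for some integer $n_v$. The first sum in (V3) is then close to $Q(n)\beta$ for a fixed function $\beta$, plus terms that each involve only three of the four points. No nonzero multiple of $\beta$ is close to a sum of such terms, so $Q(n)=0$. ∎

### 3.3 Undecidability of Tighter Guarantees

The following is our main result.

**Theorem 3.** *Fix rationals $0<\varepsilon\le\varepsilon'<1$ and $0<t'\le t<1$ with $t'>(1-\varepsilon/\varepsilon')\,t$. No algorithm distinguishes the upMDPs in which*

1. *some policy has $r(\pi,t)\le\varepsilon$, from those in which*
2. *every policy has $r(\pi,t')>\varepsilon'$.*

*This holds for uniform $\mathbb P$, a fixed number of parameters and a fixed transition graph, with all edge probabilities bounded below by a fixed positive constant.*

*Proof sketch.* The environment sends the policy to a random *station* from a hidden group. There the policy can measure a question of the first prover in $G_N^R$, and must answer it. It is rewarded if the answer is valid and its restriction lies in a hidden random set of labels of density $\rho$. If $N\in U$, all stations of the group can produce the same label. Performance is then high in a fraction $\rho$ of the environments and near zero in the others. If $N\notin U$, the labels are scattered, and performance is at most about $\rho$ times the high level in almost all environments. The risk separates these cases even where the mean does not. Mixing in easy environments gives the whole range of parameters. ∎

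**Corollary 1.** *Problem 1 is solvable if and only if $c\le1-\varepsilon/\varepsilon'$. For larger $c$ it remains unsolvable by randomised algorithms that may sample any number of environments and trajectories, and need only succeed with probability $2/3$.*

*Proof.* Solvability is Theorem 1. For larger $c$, choose $t,t',\delta$ with $(1-\varepsilon/\varepsilon')t<t'<ct-\delta$. A correct output has $\tilde J>t'$ in case 1 of Theorem 3 and $\tilde J<t'$ in case 2. Sample environments and trajectories can be simulated with fair coins, by generating the digits of $\theta$ on demand. A randomised algorithm can then be made deterministic: enumerate finite coin sequences until one of the two verdicts has accumulated probability above $1/2$. ∎

### 3.4 Extensions

**Temporal Specifications.** Theorem 1 also holds when $J$ is the probability of an LTL or $\omega$-regular property. Take the product with a deterministic Rabin automaton. Its graph is the same for almost all $\theta$, so its accepting end components are too. Almost every satisfying run reaches one, and from there a fixed finite-memory policy wins almost surely [5]. We may therefore merge these components into $\top$. The threshold of Corollary 1 is unchanged.

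**Bounded Memory.** Restricting synthesis to controllers of a precomputed size does not avoid the loss.

**Corollary 2.** *Under the assumptions of Theorem 3, there is no computable function $m$ of the model such that every upMDP in case 1 has a randomised controller with $m$ memory states and $r(\pi,t')\le\varepsilon'$.*

*Proof.* Choose $\varepsilon''>\varepsilon'$ such that Theorem 3 still applies with $\varepsilon''$. For $m$-state controllers, $J$ is a semialgebraic function of $\theta$ and the controller's probabilities. Quantifier elimination gives a number $b$ such that, for every controller, each axis-parallel line meets $\{\theta:J<t'\}$ in at most $b$ intervals. Replacing the uniform coordinates one at a time by $n$-point grids changes the risk by at most $db/n$. Take $n$ with $2db/n<\varepsilon''-\varepsilon'$. Whether some controller has grid risk at most $(\varepsilon'+\varepsilon'')/2$ is a sentence over the reals. Deciding it would separate the two cases. ∎

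## 4 Conclusion

For history-dependent policies in upMDPs, the best factor that an algorithm can certify is exactly $1-\varepsilon/\varepsilon'$, and CVaR optimisation attains it. The certificates of [22] remain sound for any learned policy, but no learning algorithm can add a promise of near-optimality at the same risk. Our algorithm needs the model and its distribution, and we give no bound on its running time. Our hard instances use polynomials of unbounded degree. Whether the same threshold holds for affine transition probabilities is open.

## A Derivations and Proofs

Unless $\mathbb P$ is named, integrals, conditional expectations and null sets refer to Lebesgue measure.

### A.1 Policies and End Components

The graph of a upMDP has an edge for each transition polynomial that is not identically zero. For almost all $\theta$, the least edge probability $p_{\min}(\theta)$ is positive. Partition $S$ into *classes*: the maximal end components of the graph [5] and the remaining single states. A state-action pair is *internal* if it belongs to an end component. Otherwise it is an *exit* of its class.

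An *exit history* $h=s_Ie_1s_1\cdots e_ks_k$ of length $k$ records the exits taken by a run and their outcomes. Let $w_h(\theta)=\prod_iP_\theta(e_i,s_i)$. Let the polynomial map $\varphi_h(\theta)$ list the transition probabilities of all internal pairs in the classes of $s_I,s_1,\dots,s_k$.

A *plan* is a family of nonnegative Borel functions $x_{h,e}$ of $\varphi_h$ such that $\sum_ex_{h,e}\le x_h$ almost everywhere, where $x_{s_I}=1$ and $x_{hes}=x_{h,e}$. Its performance is $J(x,\theta)=\sum w_hx_h$, summed over the histories ending in $\top$. An *exit rule of depth $H$* chooses an exit $e_h(\varphi_h)$, in a Borel way, after every history of length below $H$ whose class has an exit. It defines the plan $x_{h,e}=x_h\mathbf 1[e_h(\varphi_h)=e]$, with $x_{h,e}=0$ from length $H$ on.

**Lemma 1.**

- **(a)** *For every policy $\pi$ there is a plan $x$ such that, almost everywhere, $w_hx_h$ is the probability that the exit history begins with $h$. In particular $J(\pi,\cdot)=J(x,\cdot)$ almost everywhere.*
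- **(b)** *For the plan $x$ of an exit rule and any $\delta>0$, some policy has $J(\pi,\theta)\ge J(x,\theta)-\delta$ outside a set of measure $\delta$.*
- **(c)** *Under any policy, at least $j|S|$ exits are taken with probability at most $(1-p_{\min}^{|S|})^j$.*

*Proof.* (a) Consider the finite paths that have exit history $h$ and end by choosing $e$. Sum, over these paths, the product of their action probabilities and internal transition probabilities, and call the sum $x_{h,e}$. It is a Borel function of $\varphi_h$, and $w_hx_{h,e}$ is the probability that $h$ occurs and is followed by $e$. These events are disjoint for distinct $e$, which gives the inequality wherever $w_h>0$.

(b) By Lusin's theorem there are compact sets $K_h$ on which the finitely many maps $e_h$ are continuous, such that $\varphi_h(\theta)\in K_h$ for all $h$ outside a set of measure $\delta/2$. Define $\pi_n$ as follows. After history $h$, if it is in an end component, it plays $n$ uniformly random internal actions. It estimates $\varphi_h$ by the empirical frequencies collected so far, and evaluates $e_h$ at a nearest point of $K_h$. It then plays random internal actions until it can take that exit, which happens almost surely.

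For almost every $\theta$ outside the exceptional set, the estimates converge in probability as $n\to\infty$. Since $e_h$ is locally constant on $K_h$, the policy follows the rule with probability tending to one. Thus $\liminf_nJ(\pi_n,\theta)\ge J(x,\theta)$ there, and a large $n$ suffices.

(c) Repeatedly remove a class all of whose exits have a successor in a class already removed. If this stalls, each remaining class has an exit that stays among the remaining classes. A bottom component of these exits, together with the internal pairs, is an end component containing an exit, which is impossible. So all classes are removed, and every exit leads to an earlier class with probability at least $p_{\min}$. From any history, fewer than $|S|$ further exits are therefore taken with probability at least $p_{\min}^{|S|}$. Iterating gives the bound. ∎

### A.2 Conditioning on a Polynomial Map

**Lemma 2.** *Given a rational polynomial map $\varphi:\Theta\to\mathbb R^m$ and a computable $F\in L^2(\Theta)$, one can compute $\mathbb E[F\mid\varphi]$ in $L^2$.*

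*Proof.* Let $\mathcal H\subseteq L^2$ be the closed subspace of functions of $\varphi$. Rational polynomials in $\varphi$ are dense in $\mathcal H$, since $\varphi$ is bounded. We construct an enumerable set $\mathcal N$ whose span is dense in $\mathcal H^\perp$.

Let $B$ be a closed rational box in the interior of $\Theta$. Let $\psi$ be a semialgebraic $C^1$ diffeomorphism from a neighbourhood of $B$ onto an open subset of $\Theta$, with $\varphi\circ\psi=\varphi$. These conditions are first-order, so such pairs can be enumerated. Let $\mathcal N$ consist of the bounded semialgebraic functions
$$\mathbf 1_B-\mathbf 1_{\psi(B)}\,|\det D\psi^{-1}| .$$
The inner product of this function with $G\in L^2$ is $\int_B(G-G\circ\psi)$. Hence $\mathcal N\subseteq\mathcal H^\perp$.

Conversely, let $G\perp\mathcal N$. A semialgebraic injection between subsets of $\mathbb R^d$ is a local $C^1$ diffeomorphism outside a set of lower dimension, and both it and its inverse preserve null sets. So $G\circ\psi=G$ almost everywhere on the domain of every semialgebraic injection $\psi$ that preserves $\varphi$.

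Take a cylindrical decomposition of the graph $\{(\varphi(\theta),\theta)\}$, with the coordinates of $\varphi$ first, and parametrise its $d$-dimensional cells coordinate by coordinate. This gives finitely many semialgebraic injections
$$h_\alpha:(0,1)^{d-e_\alpha}\times(0,1)^{e_\alpha}\to\Theta,\qquad \varphi(h_\alpha(y,u))=Y_\alpha(y),$$
whose images partition $\Theta$ up to a null set. The maps $Y_\alpha$ parametrise cells of $\mathbb R^m$. They are injective, and any two are equal or have disjoint images.

Suppose $Y_\alpha=Y_{\alpha'}$, allowing $\alpha=\alpha'$. For rational $v$, the map $h_\alpha(y,u)\mapsto h_{\alpha'}(y,u+v)$ preserves $\varphi$. Therefore $G(h_\alpha(y,u))=G(h_{\alpha'}(y,u+v))$ for almost all $(y,u)$ where both sides are defined. Translation is continuous in measure, so this holds for every real $v$. By Fubini's theorem, $G(h_\alpha(y,u))=G(h_{\alpha'}(y,u'))$ for almost all $(y,u,u')$. Thus $G\in\mathcal H$, as required.

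Now search for a rational polynomial $p$ and a rational combination $g$ of elements of $\mathcal N$ with $\|F-p(\varphi)-g\|_2<\delta$. The condition is semi-decidable, and the search ends by density. Projecting onto $\mathcal H$ gives $\|\mathbb E[F\mid\varphi]-p(\varphi)\|_2<\delta$. ∎

### A.3 Derivation of Theorem 1

**Lemma 3.** *For $g\ge0$ computable in $L^1$, the number $B(g)=\sup_\pi\int gJ(\pi,\cdot)$ is computable.*

*Proof.* Since $B$ is 1-Lipschitz in $L^1$, we may assume that $g$ is a rational step function. Put $H=j|S|$. For histories of length at most $H$, define $V_h=\mathbb E[gw_h\mid\varphi_h]$ if $h$ ends in $\top$. Otherwise let $V_h=0$ if $h$ has length $H$ or its class has no exit, and in the remaining cases let
$$V_h=\max_e\sum_s\mathbb E[V_{hes}\mid\varphi_h].$$
These finitely many functions are computable by Lemma 2.

For any plan $x$, sum $\int gw_{h'}x_{h'}$ over the extensions $h'$ of $h$ that end in $\top$ and have length at most $H$. By backward induction this sum is at most $\int x_hV_h$. Indeed, $x_{h,e}$ is a function of $\varphi_h$, so
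$$\sum_{e,s}\int x_{h,e}V_{hes}=\sum_e\int x_{h,e}\sum_s\mathbb E[V_{hes}\mid\varphi_h]\le\int x_hV_h .$$
Equality holds for the exit rule that always picks a maximising exit. Lemma 1 now gives
$$\int V_{s_I}\le B(g)\le\int V_{s_I}+\int g\,(1-p_{\min}^{|S|})^j .$$
The last integral is computable and tends to zero as $j\to\infty$. ∎

*Proof of Theorem 1.* The functions $J(\pi,\cdot)$ form a convex set. Indeed, choosing between two policies by a private coin is again a policy, because the posterior of the coin given the history does not depend on $\theta$. The measurable functions $\gamma:\Theta\to[0,1]$ form a weakly compact convex subset of $L^2(\mathbb P)$. The minimax theorem [23] therefore applies to the expression $\mathbb E_{\mathbb P}[\gamma\,(t-J)]$, which is affine and continuous in each argument, and gives
$$\inf_\pi\mathrm{sh}(\pi,t)=\inf_\pi\max_\gamma\mathbb E_{\mathbb P}[\gamma\,(t-J)]=\max_\gamma\Big(t\int\gamma f-B(\gamma f)\Big).$$
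The last expression is continuous in $\gamma\in L^1(\mathbb P)$. By Lemma 3, enumerating rational step functions $\gamma$ yields lower bounds that converge to the optimum.

For upper bounds, enumerate the policies that follow a rational table for $n$ steps and then play uniformly. The probability $J_n$ of reaching $\top$ within $n$ steps is a polynomial, so $\mathbb E_{\mathbb P}(t-J_n)^+$ is a computable upper bound on the shortfall. By dominated convergence and density of rational tables, these bounds converge to the optimum too. Stop when the two kinds of bounds are within $\delta$. The claims about mean and CVaR follow from Section 2, as shortfall is 1-Lipschitz in $t$.

For Problem 1, apply this with precision $\varepsilon'\delta/2$ to every multiple $t$ of $\delta/2$ in $[0,1]$, obtaining $\pi_t$ and $s_t$. By Markov's inequality, $\tilde J_t=t-s_t/\varepsilon'$ satisfies $r(\pi_t,\tilde J_t)\le\varepsilon'$. Output the largest $\tilde J_t$ with its policy. Let $t$ be the largest grid point below $J^*(\varepsilon)$, or $0$ if there is none. Some policy has $r(\pi,t)\le\varepsilon$, and hence $\mathrm{sh}(\pi,t)\le\varepsilon t$. So
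$$\tilde J_t\ge(1-\varepsilon/\varepsilon')\,t-\delta/2\ge(1-\varepsilon/\varepsilon')J^*(\varepsilon)-\delta.\qquad∎$$

### A.4 Derivation of Theorem 2

Define the carry $c(x,y,z)=\{y-x\}+\{z-y\}-\{z-x\}\in\{0,1\}$ and
$$\beta(x_0,x_1,x_2,x_3)=c(x_1,x_2,x_3)\,(x_1-x_0)\in\mathbb T .$$
Call $D:\mathbb T^4\to\mathbb T$ *degenerate* if $D=\sum_{j=0}^3D^j$, where each $D^j$ is Borel, does not depend on $x_j$, and is invariant under common translations of its arguments. Degenerate functions form a group.

**Lemma 4.** *Let $n,n'\in\mathbb Z$ and $\gamma,\gamma_1,\gamma_2,\gamma_3\in\mathbb R$. For $1\le i<l\le3$, let $f^{il}$ be a real Borel function of $x_l-x_i$ with $f^{il}\equiv n(x_l-x_i)+\gamma_l-\gamma_i \pmod 1$. Then $C=f^{12}+f^{23}-f^{13}$ is integer-valued, and*
$$C\cdot(n'(x_1-x_0)+\gamma)-nn'\beta$$
*is degenerate.*

*Proof.* The functions $k^{il}=f^{il}-n\{x_l-x_i\}-\gamma_l+\gamma_i$ are integer-valued, and $C=n\,c(x_1,x_2,x_3)+k^{12}+k^{23}-k^{13}$. So the function in question equals
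$$C\gamma+n'\big(k^{12}(x_1-x_0)-k^{13}(x_1-x_0)+k^{23}(x_2-x_0)-k^{23}(x_2-x_1)\big),$$
where juxtaposition denotes multiplication. Each term omits one of the four points. ∎

**Lemma 5.** *For every integer $m\ne0$ and every degenerate $D$,*
$$\mathbb E\,\|m\beta-D\|\ge\frac1{120\cdot24^3}.$$

*Proof.* Suppose not, and put $Z=m\beta-D$. Call a 4-tuple *good* if $\|Z\|<1/120$ there. Going down in length, call a shorter tuple good if the points whose appending makes it bad have measure below $1/24$. By Markov's inequality, the bad tuples of length $4,3,2,1$ have measure below $24^{-3},24^{-2},24^{-1},1$. Goodness is invariant under translation, so every single point is good.

*Step 1: chains.* Let $\mathcal C_k$ be the free abelian group on $\mathbb T^{k+1}$. Let $\partial_j$ delete coordinate $j$, and put $\partial=\sum_j(-1)^j\partial_j$, so that $\partial\partial=0$. Functions on tuples extend linearly to chains, and $(z,y)$ denotes the chain $z$ with $y$ appended to each tuple. The definition of $c$ gives $c\circ\partial=0$, and expanding gives
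$$\beta(\partial(x_0,\dots,x_4))=-c(\partial(x_1,\dots,x_4))\,(x_1-x_0)=0 .$$
Fix an integer $p>|m|$, and let $A\subset\mathbb T$ be the subgroup generated by $g=1/p$. Let $\mathcal B_k\subseteq\mathcal C_k$ be generated by $A^{k+1}$. The group $A$ acts freely on these tuples by translation.

*Step 2: a chain map into good tuples.* We define $A$-equivariant homomorphisms $\Psi:\mathcal B_k\to\mathcal C_k$ for $k\le3$, sending each tuple to a signed sum of at most $(k+1)!$ good tuples. In degree $0$, let $\Psi$ be the inclusion. For $k\ge1$ and one tuple $\sigma$ from each orbit, $\Psi\partial\sigma$ is a signed sum of at most $(k+1)!\le24$ good tuples. Some point $y_\sigma$ therefore extends all of them to good tuples. Set $\Psi\sigma=(-1)^k(\Psi\partial\sigma,y_\sigma)$ and extend equivariantly. Then
$$\partial_k\Psi\sigma=(-1)^k\Psi\partial\sigma,\qquad\partial_j\Psi\sigma=0\quad(j<k).\tag{1}$$
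The first identity is immediate. For $k=1$ the second reads $(y_\sigma)-(y_\sigma)=0$. For $k\ge2$ it follows by induction from $\partial_j\Psi\sigma=\pm(\partial_j\Psi\partial\sigma,y_\sigma)$, using $\partial\partial=0$ when $j=k-1$. In particular $\partial\Psi=\Psi\partial$.

There are also equivariant homomorphisms $K:\mathcal B_k\to\mathcal C_{k+1}$ with $\Psi\sigma-\sigma=\partial K\sigma+K\partial\sigma$. Take $K=0$ in degree $0$. Inductively, $z=\Psi\sigma-\sigma-K\partial\sigma$ satisfies $\partial z=0$. Prepending the point $0$ to its tuples gives a chain with boundary $z$, which we take as $K\sigma$ on orbit representatives.

On $\mathcal B_3$ we thus have $\beta\circ\Psi=\beta+\beta\circ K\circ\partial$. By (1) we also have $D\circ\Psi=-D^3\circ\Psi\circ\partial$. Hence
$$Z\circ\Psi=m\beta+W\circ\partial\tag{2}$$
for an $A$-invariant homomorphism $W:\mathcal B_2\to\mathbb T$.

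*Step 3: lifting.* For each $\sigma\in A^4$ we have $\|Z(\Psi\sigma)\|<24/120$. Let $\tilde Z(\sigma)\in(-\frac15,\frac15)$ be the real representative. By (2), the value of $\tilde Z\circ\partial$ on a 5-tuple is an integer. It is a sum of five terms of absolute value below $1/5$, so it is zero. For the 5-tuple $(\sigma,y)$ this says $\tilde Z(\sigma)=-\tilde Z((\partial\sigma,y))$. Averaging over $y\in A$ expresses $\tilde Z$ as an invariant function composed with $\partial$. Together with (2), this gives $m\beta=W'\circ\partial$ on $\mathcal B_3$ for an $A$-invariant $W':\mathcal B_2\to\mathbb T$.

*Step 4: contradiction.* Let $z=\sum_{b\in A}(-g,0,b,b+g)$. Then
$$\partial z=\sum_{b\in A}\big[(0,b,b+g)-(-g,b,b+g)+(-g,0,b+g)-(-g,0,b)\big].$$
The last two sums cancel, and the first two are translates of each other. So $W'(\partial z)=0$. But $c(0,b,b+g)=1$ for exactly one $b\in A$, so $\beta(z)=1/p$. Hence $m/p\in\mathbb Z$, contradicting $0<|m|<p$. ∎

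*Proof of Theorem 2.* **Completeness.** Let $n$ be a common zero of $\mathcal Q$ with $n_0=1$ and $n_1=N$. Put $f_v^{il}=\{n_v(x_l-x_i)\}$ and $C_v^*=f_v^{12}+f_v^{23}-f_v^{13}\in\{0,1\}$. Since $Q(n)=0$, Lemma 4 shows that $\sum Q_{uv}f_u^{01}C_v^*$ is degenerate modulo $1$. Let $D_Q^0,\dots,D_Q^3$ be its four summands rounded down to $\Lambda$, and let $F_v^{il}$ be $f_v^{il}$ rounded down. Each label depends only on the differences within its own set, so both provers can give it. Conditions (V1) and (V2) hold, and $C_v=C_v^*$ for $M\ge5$. The rounding errors in (V3) total at most $(L+4)/M$.

**Soundness for one round.** Suppose the provers win with probability above $1-1/M$. Outside a set of $x$ of measure $10/M$, they win for all ten $\tau$. There the second prover's labels form a valid answer. We regard these labels as functions: $F_v^{il}$ is a function of $x_l-x_i$, and $\sum_jD_Q^j$ is degenerate. Write $X\approx Y$ if $\mathbb E\|X-Y\|=O(M^{-1/2})$, with an absolute constant. We claim that for each $v$ there are $n_v\in\mathbb Z$ and constants $\gamma_{v,i}$, with $\gamma_{v,0}=0$, such that
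$$F_v^{il}\approx n_v(x_l-x_i)+\gamma_{v,l}-\gamma_{v,i}.\tag{3}$$

For $v=0,1$ this follows from (V1), with $n_0=1$ and $n_1=N$. For the other variables, drop the index $v$ and put $\zeta_{il}=\exp(2\pi\mathrm iF^{il})$. By (V2), Cauchy–Schwarz and Parseval,
$$1-O(1/M)\le\big|\mathbb E\,\zeta_{01}(y)\zeta_{12}(y')\overline{\zeta_{02}(y+y')}\big|=\Big|\sum_n\hat\zeta_{01}(n)\hat\zeta_{12}(n)\overline{\hat\zeta_{02}(n)}\Big|\le\max_n|\hat\zeta_{01}(n)| .$$
So $\zeta_{01}$ is within $O(M^{-1/2})$ in $L^2$ of some $\exp(2\pi\mathrm i(ny+\gamma_1))$, which gives $F^{01}(y)\approx ny+\gamma_1$. For $l=2,3$, condition (V2) now gives
$$F^{1l}(y')-ny'+\gamma_1\approx F^{0l}(y+y')-n(y+y').$$
The two sides are independent random variables. Fixing a suitable $y'$ shows that the right side, and hence also the left, is $\approx\gamma_l$ for a constant $\gamma_l$. Finally $F^{23}\approx F^{03}-F^{02}$. This proves (3).

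Let $f_v^{il}$ be the real representative of the right side of (3) nearest to $F_v^{il}$, and put $C_v^*=f_v^{12}+f_v^{23}-f_v^{13}\in\mathbb Z$. Then $C_v^*=C_v$ unless one of three errors is at least $1/6$, which has probability $O(M^{-1/2})$. Since $|C_v|\le2$, we obtain
$$C_vF_u^{01}\approx C_v^*\cdot(n_u(x_1-x_0)+\gamma_{u,1}).$$
By (V3) and Lemma 4, for each $Q$ there is a degenerate $D$ with $\mathbb E\|Q(n)\beta-D\|=O(LM^{-1/2})$. For $M$ large in terms of $L$, Lemma 5 forces $Q(n)=0$ for all $Q$. So $N\in U$.

**Repetition.** Raz's theorem [19] states that a finite game of value at most $v<1$ has $R$-fold value at most $\kappa^R$, where $\kappa<1$ depends only on $v$ and the sizes of the answer sets. Let $N\notin U$. Any Borel strategies for $G_N^R$ agree, outside an event of arbitrarily small probability, with strategies that see each round's question only through a finite partition. We can choose the same partitions in all rounds, fine enough to determine $\tau$ and the values prescribed by (V1). Their cells are the questions of a finite game of value at most $\mathrm{val}(G_N)\le1-1/M$. Raz's theorem gives the bound, with $\kappa$ independent of $N$. ∎

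### A.5 Derivation of Theorem 3

**Constants.** Choose rationals $q,\rho,t_1\in(0,1)$ and $\delta>0$ with
$$q(1-\rho)+2\delta\le\varepsilon,\qquad q-3\delta>\varepsilon',\qquad t_1-2\delta\ge t,\qquad t_1\rho+2\delta<t'.\tag{4}$$
To find them, start from $(q,\rho,t_1)=(\varepsilon',\,1-\varepsilon/\varepsilon',\,t)$, where $q(1-\rho)=\varepsilon$ and $t_1\rho<t'$. Increase $\rho$ slightly, then $q$ and $t_1$, and take $\delta$ small. Then fix $R$ and $k$ with $\kappa^R+2R/k\le\delta^3$.

**Parameters.** A *position* is a pair $(j,i)\in[R]\times\{0,1,2,3\}$, standing for point $i$ of round $j$. Each position has $k$ copies $w=(j,i,\ell)$. Each copy has two parameters $\theta_w,\theta_w'$, which define
$$z_w=(1+\theta_w')\,\omega(\theta_w)\in\mathbb C .$$
Here $\omega$ is a polynomial with coefficients in $\mathbb Q[\mathrm i]$ that is $C^1$-close to $y\mapsto\exp(2\pi\mathrm iy)$ on $[0,1]$. We call $|z_w|$ the *radius* and $\arg z_w/2\pi\in\mathbb T$ the *angle* of $w$.

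Let $\nu$ be the law under which all radii and angles are independent and uniform on $[1,2]$ and $\mathbb T$. Write $\omega=|\omega|\exp(2\pi\mathrm i\alpha)$. As the approximation improves, the map $(y,y')\mapsto(\alpha(y),(1+y')|\omega(y)|)$ is injective, its Jacobian tends uniformly to $1$, and its image tends in measure to $[0,1]\times[1,2]$. We can therefore fix $\omega$ so that $0<|z_w|^2\le5$ and the law of $(z_w)_w$ is within $\delta$ of $\nu$ in total variation.

A *station* is a map $\lambda$ from positions to $[k]$, selecting one copy at each position. The angles of these copies define a question for the first prover in $G_N^R$. Let $\varphi_\lambda$ list the real and imaginary parts of the products $z_w\overline{z_{w'}}$, for selected copies $w,w'$ of the same round, including $w=w'$. This polynomial map carries exactly the question and the selected radii.

One further parameter $\xi$ encodes, through a partition of $[0,1]$ into rational intervals, four independent hidden choices:

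- a bit $\chi$, equal to $1$ with probability $q$;
- uniform sets $\tau=(\tau_1,\dots,\tau_R)$, as drawn by the referee of $G_N^R$;
- a uniform station $\lambda^0$;
- a set $X$ of answers of the second prover in $G_N^R$, containing each answer independently with probability $\rho$.

Call position $(j,i)$ *free* if $i\notin\tau_j$. The *group* $\Gamma$ consists of the stations that agree with $\lambda^0$ at all positions that are not free. All parameters are independent and uniform on $[0,1]$.

**Transitions.** The only action in $s_I$ leads to a state $s_\lambda$ with probability $p_\lambda(\theta)$. In $s_\lambda$ there are two kinds of actions.

- For each coordinate $y$ of $\varphi_\lambda$, a *measurement* leads to two auxiliary states of this station with probabilities $\frac12\pm\frac y{20}$. Both return to $s_\lambda$.
- Each *answer* $a$ of the first prover in $G_N^R$ leads to $\top$ with probability $u_{\lambda,a}(\theta)$, and otherwise to a losing sink.

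The polynomials $p_\lambda$ and $u_{\lambda,a}$ approximate the ideal functions
$$p^\circ_\lambda=\frac{\mathbf 1[\lambda\in\Gamma]}{|\Gamma|},\qquad u^\circ_{\lambda,a}=t_1\cdot\mathbf 1\big[\chi=0\ \text{ or }\ (a\text{ is valid at }\lambda\text{ and }a|_\tau\in X)\big].$$
We require that $\sum_\lambda p_\lambda=1$, that all these polynomials take values in $[\eta,1-\eta]$ on $\Theta$ for a small fixed $\eta>0$, and that
$$\Delta=\sum_\lambda|p_\lambda-p^\circ_\lambda|+\sum_{\lambda,a}|u_{\lambda,a}-u^\circ_{\lambda,a}|\quad\text{satisfies}\quad\int\Delta<\delta^2 .$$
Such rational polynomials exist, by density of continuous functions in $L^1$ and the Weierstrass theorem. The ideal functions are semialgebraic and computable from $N$, because (V1) only asks which sectors contain $z_w\overline{z_{w'}}$ and its $N$th power. So the requirements are semi-decidable, and the polynomials can be found by search. The graph, the number of parameters and $\eta$ do not depend on $N$.

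Given a policy $\pi$, let $x_{\lambda,a}(\varphi_\lambda)$ be the probability that, having arrived in $s_\lambda$, it eventually answers $a$ when the measurements have the biases given by $\varphi_\lambda$. These Borel functions are defined for all arguments with coordinates in $[-5,5]$, and $\sum_ax_{\lambda,a}\le1$. We have
$$J(\pi,\theta)=\sum_\lambda p_\lambda\sum_ax_{\lambda,a}(\varphi_\lambda)\,u_{\lambda,a}.$$
Let $J^\circ$ be the same expression with $p^\circ$ and $u^\circ$. Then $|J-J^\circ|\le\Delta$, so by Markov's inequality
$$|J-J^\circ|\le\delta\quad\text{outside a set of measure }\delta.\tag{5}$$
The same holds for exit rules.

**The case $N\in U$.** Consider the exit rule that answers at each station with the first prover's winning strategy, in every round. These answers are valid. All stations in $\Gamma$ induce the same question for the second prover, so their restrictions $a|_\tau$ all equal that prover's answer $b$. This answer is independent of $(\chi,X)$. Thus $J^\circ=t_1$ unless $\chi=1$ and $b\notin X$, which has probability $q(1-\rho)$. By (5) and Lemma 1(b), some policy has $r(\pi,t_1-2\delta)\le q(1-\rho)+2\delta$. By (4), $r(\pi,t)\le\varepsilon$.

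**The case $N\notin U$.** Fix any policy. For each answer $b$ of the second prover, put
$$\mu(b)=\frac1{|\Gamma|}\sum_{\lambda\in\Gamma}\ \sum_{a\text{ valid at }\lambda,\ a|_\tau=b}x_{\lambda,a}(\varphi_\lambda).$$
Then $\sum_b\mu(b)\le1$, the vector $\mu$ is independent of $(\chi,X)$, and $J^\circ=t_1\mu(X)$ when $\chi=1$.

**Lemma 6.** *If $(z_w)_w$ has law $\nu$, then $\mathbb E\sum_b\mu(b)^2\le\mathrm{val}(G_N^R)+2R/k$.*

*Proof.* Draw $\lambda,\lambda'$ independently and uniformly from $\Gamma$, and let each produce an answer independently according to $x$. The *outcome* of a station is $a|_\tau$ if it produces a valid answer $a$, and failure otherwise. The left side is the probability that the two outcomes are equal and are not failures.

Modify the experiment by giving the second station fresh uniform angles at the free positions. There are at most $2R$ of these. With probability at least $1-2R/k$, the stations $\lambda$ and $\lambda'$ differ at all of them, and then the modification does not change the distribution. So it changes the probability by at most $2R/k$.

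In the modified experiment, condition on all radii, on $\tau$, and on the selected copies and their angles at the positions that are not free. The two outcomes are then independent with a common law $m$. They are therefore equal and not failures with probability at most $\mathbb E\max_bm(b)$. Rotating the four angles of a round changes neither $\varphi_\lambda$ nor validity, and the free angles are uniform. So $m$ depends on the conditioned angles only through their differences within each round.

Now let two provers share the radii and a uniform station $\lambda$. The first obtains $\varphi_\lambda$ from its question and answers according to $x_{\lambda,\cdot}$, answering arbitrarily with the remaining probability. The second obtains $m$ from its question and the shared data, and answers with a most likely $b$. In the experiment, $\lambda$ is also uniform and independent of $\tau$. The provers therefore win $G_N^R$ with probability at least $\mathbb E\max_bm(b)$. ∎

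Given $\mu$, the variable $\mu(X)$ has mean at most $\rho$ and variance at most $\sum_b\mu(b)^2$. By Theorem 2, Lemma 6 and Chebyshev's inequality, under $\nu$ we have $\mu(X)>\rho+\delta$ with probability at most $\delta^3/\delta^2=\delta$. Passing from $\nu$ to the true law costs at most $\delta$, and (5) costs another $\delta$. Hence
$$\mathbb P\{J(\pi,\theta)\le t_1\rho+2\delta\}\ge q-3\delta .$$
By (4), $r(\pi,t')>\varepsilon'$.

The upMDP is computable from $N$. It falls under case 1 of Theorem 3 if $N\in U$, and under case 2 otherwise. Since $U$ is undecidable, the theorem follows. ∎
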